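# The Exact Approximation Ratio of Imprecise Conflict Resolution for ML Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fan et al. state that CR4ML, given a conflict resolution (CR) method of accuracy $\alpha>0.5$, reaches 63% of the optimal expected model accuracy. Their argument relies on a representative validation set and on submodular gains. We determine the best possible ratio when neither is available. We measure accuracy as the probability of a correct prediction. We assume enough i.i.d. tuples, independent CR failures with a known bound on their rate, and a trainer that maximizes weighted accuracy over a class of finite dimension. For two classes, if a tuple is correct after CR with probability $p$, the ratio is $(2-p)/(4-3p)$ for $p\ge 4/5$ and $9p/(8+2p)$ for $1/2\le p\le 4/5$. With $\alpha\ge 0.5$, this exceeds 91% when 10% of the tuples are dirty, and it exceeds $1-1/e$ when up to 69% are. We give the exact worst-case ratio for every number of classes, for both ensembles and single models, and the exact dependence on the optimal accuracy. This extends Blanc's optimal bound for malicious noise to data on which no model is perfect.**

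## I. Introduction

*Conflict resolution* (CR) repairs inconsistent values in a dataset. A CR method is $\alpha$-accurate if it repairs an error correctly with probability $\alpha$. When the repaired data is used to train a classifier, one wants to know how much of the optimal accuracy can be recovered.

Fan et al. [1] address this with CR4ML. Their Theorem 4 gives a ratio of $1-1/e\approx 63\%$ for $\alpha>0.5$. Its proof assumes that a validation set drawn from the dirty data represents the clean data, that accuracy gains are stable, and that auxiliary models predict those gains. It then argues that the gains are submodular. The resulting constant is the same for every $\alpha$, and the first assumption is a strong one.

**Example 1:** Consider a large group of people with identical attributes, of whom 62% have a high income. Suppose that 40% of the tuples are dirty and CR restores half of them. If every unresolved tuple says "low", then only 49.6% of the repaired tuples say "high". A model trained and validated on them predicts "low" and attains $38/62\approx 61\%$ of the optimum. As shown below, 75% can be guaranteed on every two-class instance with these rates, and no larger ratio can. □

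What is the best ratio for given rates? Can a single model attain it? How does it depend on the accuracy of the best model?

**Contributions & Organization.** Section II fixes the setting, with $K$ classes and odds $\nu$ that a tuple is still wrong after CR. In that setting we obtain the following, up to an arbitrarily small additive error.

*(1) A framework and algorithms (Sections III and IV).* A creator-critic loop reweights the repaired tuples. It uses no validation set.

*(2) The exact ratio (Section V, Theorem 1).* The best ratio is $1/\min\{K,1+\Gamma(K\nu)\}$ for an explicit function $\Gamma$. No algorithm does better, even for linear classifiers in four dimensions.

*(3) Single models (Theorem 2).* One randomly selected model attains expected accuracy $\mathsf{opt}^2/(\mathsf{opt}+\nu)$ without knowing the optimal accuracy $\mathsf{opt}$. This is tight for every value of $\mathsf{opt}$.

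*(4) The full tradeoff (Theorem 3).* We find the best accuracy that arbitrary predictors can guarantee, given any lower bound on $\mathsf{opt}$.

Section VI tabulates the ratios, and Section VII discusses earlier work. Complete proofs are in the Appendix.

**Novelty.** Compared with [1], we drop the three assumptions, submodularity and the condition $\alpha>0.5$, and we replace 63% by a tight function of the error rates. Our hypotheses are not a subset of theirs: we need a weighted trainer, and we use plain accuracy in place of macro-$F_1$. Proposition 4 shows that in our setting no ratio above $1/2$ is possible for two-class macro-$F_1$. The closest result in learning theory is Blanc's [2], which settles the case $K=2$, $\mathsf{opt}=1$. Our contribution is the range $\mathsf{opt}<1$.

## II. Imprecise CR and Accuracy

A tuple $t=(x,y)$ has attributes $x$ and a label $y\in\{1,\dots,K\}$, with $K\ge2$. The *true table* $t_1^*,\dots,t_n^*$ is drawn i.i.d. from an unknown distribution $P$.

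**Accuracy.** Let $\mathcal H$ be the class of classifiers that training can produce. Write $h[t]=1$ if $h$ classifies $t$ correctly, and $h[t]=0$ otherwise. Put
$$\mathsf{acc}(h)=\mathbb E_{t\sim P}\,h[t],\qquad \mathsf{opt}=\sup_{h\in\mathcal H}\mathsf{acc}(h).$$
No cleaning strategy yields a model more accurate than $\mathsf{opt}$. Let $d\ge1$ be a finite bound on the VC dimension of the functions $t\mapsto h[t]$. We assume the usual measurability conditions.

**Imprecise CR.** An algorithm sees a dirty table $\mathcal D$ and the table $\mathcal D'=(t_1,\dots,t_n)$ returned by CR. Each tuple has one of three hidden statuses:

- *Clean*: it is correct in both tables.
- *Restored*: it is arbitrary in $\mathcal D$ and correct in $\mathcal D'$.
- *Unresolved*: it is arbitrary in both tables.

The arbitrary values may be chosen adversarially. In an *$(\eta,\alpha)$-instance*, the following hold conditionally on the true table. The statuses are independent, each tuple is dirty (not clean) with probability at most $\eta$, and a dirty tuple is restored with probability at least $\alpha$. Define
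$$p=1-\eta(1-\alpha),\qquad \nu=(1-p)/p .$$
We assume that $0<p<1$ and that $p$ is known. Our algorithms use only the bound $1-p$ on the probability of being unresolved. They therefore also tolerate CR methods that damage clean tuples, if that damage is counted in $1-p$.

**Training.** For weights $w\in[0,1]^n$, the call $\mathsf{Train}(w)$ returns an $h\in\mathcal H$ that maximizes $\sum_i w_i h[t_i]$. We measure cost by the number of calls. A call can be computationally hard, but some such primitive is needed even on clean data. Section V treats approximate trainers.

**Outputs.** A *predictor* is any randomized map from attributes to labels. A *single-model* algorithm must return a member of $\mathcal H$, which it may select at random. We write $\mathbb E(\mathsf{acc})$ for the accuracy of the output, averaged over the data and all random choices.

## III. A Reweighting Creator-Critic Framework

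The framework maintains a finitely supported distribution $\mu$ on $\mathcal H$. Let
$$u_\mu(t)=\mathbb E_{h\sim\mu}\,h[t]$$
be the share of models that are correct on $t$. For every $x$ we have $\sum_y u_\mu(x,y)=1$.

For a parameter $b\in(0,1]$, define $w(u)=\min\{1,b/u\}$ with $w(0)=1$, and
$$f(u)=1-w(u)(1-u)=\begin{cases}u,&u\le b,\\ 1+b-b/u,&u\ge b.\end{cases}$$
Both functions map $[0,1]$ into $[0,1]$ and are $(1/b)$-Lipschitz.

**Procedure $\mathsf{Balance}(b,\delta)$.**

1. Let $\mu$ be the point mass at $\mathsf{Train}(1,\dots,1)$.
2. *Critic.* Set $u_i=u_\mu(t_i)$ and $w_i=w(u_i)$ for all $i$.
3. *Creator.* Compute $h=\mathsf{Train}(w_1,\dots,w_n)$ and $g=\frac1n\sum_i w_i(h[t_i]-u_i)$.
4. If $g\le\delta$, return $\mu$. Otherwise scale $\mu$ by $1-bg$, add mass $bg$ at $h$, and go to step 2.

The critic lowers the weight of tuples that the current models already fit. Since $w_iu_i\le b$, no wrong tuple can contribute more than $b$ to their weighted score. The loop is a Frank–Wolfe iteration [6] of the same form as Blanc's learner [2].

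**Lemma 1:** *$\mathsf{Balance}(b,\delta)$ makes at most $4/(b\delta)+3$ calls. Its output satisfies*
$$\sum_{i=1}^n w_i\,(h[t_i]-u_i)\le\delta n\qquad\text{for all }h\in\mathcal H.\tag{1}$$

## IV. Algorithms for Building the Predictor

Fix $\varepsilon\in(0,1)$. Define
$$\Gamma(z)=\begin{cases}z/(1+z),&0\le z\le 1/2,\\ (1+4z)/9,&1/2\le z\le2,\\ \frac{j-1}{2}+\frac{z}{2j},&j(j-1)\le z\le j(j+1),\quad j=2,3,\dots\end{cases}$$
This function is continuous and strictly increasing, and $\Gamma(j(j-1))=j-1$.

The *pair of $z$* is the following $(a,b)$, which satisfies $a+bz=\Gamma(z)$.

- If $z\le2$, it is $((1-\sigma)^2,\sigma^2)$, where $\sigma=\max\{2/3,\,1/(1+z)\}$.
- If $j(j-1)<z\le j(j+1)$ with $j\ge2$, it is $\big(\frac{j-1}2,\frac1{2j}\big)$.

When $z\le K(K-1)$, we have $b\ge1/(2K)$.

### A. Decoding a Mixture

**Lemma 2:** *Let $(a,b)$ be the pair of some $z\ge0$, and let $(u_y)$ be a probability vector. Then $\sum_y f(u_y)\le1+a$. If $a<1$, then also $\sum_y(f(u_y)-a)_+\le1-a$. Moreover, $f(u)\le\frac{(1+b)^2}{4b}u$ for every $b\in(0,1]$ and $u\in[0,1]$.*

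By Lemma 2 the following decoders are well defined. The first two spread any remaining probability uniformly over the labels.

- $\mathsf{Vote}$ gives label $y$ probability $f(u_\mu(x,y))/(1+a)$.
- $\mathsf{Trim}$, for $a<1$, gives label $y$ probability $(f(u_\mu(x,y))-a)_+/(1-a)$.
- $\mathsf{Draw}$ returns one model $h\sim\mu$.

Their accuracies satisfy
$$\mathbb E_P f(u_\mu)\le\begin{cases}(1+a)\,\mathsf{acc}(\mathsf{Vote}),\\ (1-a)\,\mathsf{acc}(\mathsf{Trim})+a,\\ \frac{(1+b)^2}{4b}\,\mathsf{acc}(\mathsf{Draw}).\end{cases}\tag{2}$$
Let $\mathsf{Guess}$ return a uniformly random constant classifier. Its expected accuracy is $1/K$.

**Algorithm $\mathsf{AlgR}$.** Put $z=K\nu$. If $z\ge K(K-1)$, return $\mathsf{Guess}$. Otherwise use one of two modes.

- *Ensemble mode*: take the pair $(a,b)$ of $z$, the constant $A=1+a$ and the decoder $\mathsf{Vote}$.
- *Single-model mode*: take $b=(1+4z)^{-1/2}$, the constant $A=(1+b)^2/(4b)$ and the decoder $\mathsf{Draw}$.

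Run $\mathsf{Balance}(b,p\varepsilon/4)$. Return the decoder's output with probability $A/(A+bz)$, and $\mathsf{Guess}$ otherwise.

### B. Adapting to the Unknown Optimum

The best $b$ for $\mathsf{Draw}$ depends on $\mathsf{opt}$, which the repaired table does not determine. The next algorithm selects $b$ from an observable quantity.

**Algorithm $\mathsf{AlgS}$.** Let $N=\lceil6/(p\varepsilon)\rceil$. For $k=1,\dots,N-1$, set $b_k=(k/N)^2$ and $\mu_k=\mathsf{Balance}(b_k,pb_k/N)$, and compute
$$\Omega_k=\frac1{pn}\sum_{i=1}^n\min\Big\{1,\frac{u_{\mu_k}(t_i)}{b_k}\Big\},\qquad \Delta_k=\Omega_k-\nu\,\frac{1+b_k}{1-b_k}.$$

1. If $\Delta_1\le0$, set $\mu=\mu_1$.
2. Otherwise, if $\Delta_{N-1}>0$, set $\mu=\mu_{N-1}$.
3. Otherwise pick $k$ with $\Delta_k>0\ge\Delta_{k+1}$. Choose $\theta\in[0,1]$ with $\theta\Delta_k+(1-\theta)\Delta_{k+1}=0$, and set $\mu=\theta\mu_k+(1-\theta)\mu_{k+1}$.

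Return $h\sim\mu$.

## V. Performance Guarantees and Adaptations

All results refer to the setting of Section II. The letter $C$ denotes a sufficiently large absolute constant. The lower bounds hold for every $K$, every $(\eta,\alpha)$ with $0<p<1$ and every $n$, and they allow unlimited computation.

**The exact ratio.** Define
$$\rho=\frac1{\min\{K,\ 1+\Gamma(K\nu)\}}.$$
For $K=2$ this is
$$\rho=\begin{cases}(2-p)/(4-3p),&p\ge4/5,\\ 9p/(8+2p),&1/2\le p\le4/5,\\ 1/2,&p\le1/2.\end{cases}$$

**Theorem 1:** *(a) If $n\ge CK^2d/(p\varepsilon^2)$, then $\mathsf{AlgR}$ in ensemble mode makes $O(K/(p\varepsilon))$ calls, and on every $(\eta,\alpha)$-instance*
$$\mathbb E(\mathsf{acc})\ge\rho\cdot\mathsf{opt}-\varepsilon .$$
*(b) Let $\mathcal H$ be the $K$-class linear classifiers with intercepts on $\mathbb R^4$. For every algorithm, some $(\eta,\alpha)$-instance has $\mathbb E(\mathsf{acc})\le\rho\cdot\mathsf{opt}$.*

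**Proof sketch:** Inequality (1) gives $\mathsf{opt}\le\mathbb E_Pf(u_\mu)+b\nu$ up to a small error. The decoder accounts for the first term and $\mathsf{Guess}$ for the second. For (b), we construct distributions that produce identically distributed tables and whose average admits no accuracy above $1/K$. □

**Single models.** Define
$$\rho'=\frac1{\min\{K,\ (1+\sqrt{1+4K\nu})/2\}}.$$

**Theorem 2:** *(a) If $n\ge Cd/(p\varepsilon^2)$, then $\mathsf{AlgS}$ makes $O(p^{-6}\varepsilon^{-5})$ calls, and on every $(\eta,\alpha)$-instance*
$$\mathbb E(\mathsf{acc})\ge\frac{\mathsf{opt}^2}{\mathsf{opt}+\nu}-\varepsilon .$$
*(b) If $\mathcal H$ contains the constant classifiers, then $\mathsf{AlgR}$ in single-model mode attains $\mathbb E(\mathsf{acc})\ge\rho'\cdot\mathsf{opt}-\varepsilon$, with the sample size and cost of Theorem 1(a).*

*(c) For each $v\in(0,1]$ there is a class of finite dimension on which every single-model algorithm has an instance with $\mathsf{opt}=v$ and $\mathbb E(\mathsf{acc})\le v^2/(v+\nu)$. There is also a class of finite dimension containing the constants on which every single-model algorithm has an instance with $\mathbb E(\mathsf{acc})\le\rho'\cdot\mathsf{opt}$.*

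**Proof sketch:** For each tangent to the curve $v^2/(v+\nu)$, the accuracy of $\mu_k$ lies above that tangent, up to a multiple of $\Delta_k$ and a small error. Making $\Delta$ vanish gives all the tangents at once. The lower bound hides the relevant tuples in a random arc of a circle. □

**The full tradeoff.** For $s\in[1/K,1)$ and $v\in(0,1]$, put $m(s)=\min\{s,1-s\}$ and
$$V(s)=s+m(s)\,\Gamma\big(\nu/m(s)\big),\qquad F(v)=\min\{s\in[1/K,1):V(s)\ge v\}.$$
The minimum exists because $V$ is continuous and $V(s)\ge1$ for $s$ near 1.

**Theorem 3:** *Fix $v\in(0,1]$. (a) With the sample size and cost of Theorem 1(a), an algorithm given $v$ attains $\mathbb E(\mathsf{acc})\ge F(v)-\varepsilon$ on every $(\eta,\alpha)$-instance with $\mathsf{opt}\ge v$. (b) For the class of Theorem 1(b), every algorithm has an instance with $\mathsf{opt}\ge v$ and $\mathbb E(\mathsf{acc})\le F(v)$.*

**Proof sketch:** Use $\mathsf{Vote}$ when $F(v)\le1/2$ and $\mathsf{Trim}$ otherwise. Each piece of $\Gamma$ is matched by a combination of at most two hard instances. □

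*Remark about Theorem 3.* For $K=2$ and $1-v\le4\nu/3$, the smallest error that can be guaranteed is
$$1-F(v)=\min\Big\{\frac12,\ \frac\nu2+\frac98\,(1-v)\Big\}.$$
At $v=1$ this is the bound $\nu/2$ of [2], [3]. The coefficient $9/8$ is the exact price of an imperfect model class in this range.

**The choice of metric.** Accuracy in [1] is macro-averaged $F_1$. Under that metric a rare class has the same weight as a common one, and unresolved tuples can hide it.

**Proposition 4:** *Let $K=2$ and $\varepsilon>0$. There is a class with $d=1$ such that every algorithm has an $(\eta,\alpha)$-instance on which the best macro-$F_1$ is 1 and the algorithm's expected macro-$F_1$ is at most $1/2+\varepsilon$.*

The lower bounds above do not address the statement of [1] under its own assumptions, since our instances provide no representative validation set.

**Adaptations.** The guarantees extend in two directions.

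*Repeated CR.* The termination proof in [1] gives each pass of CR a fresh chance to fix an error and assumes that correct fixes persist. Under that assumption, $k$ passes replace $\alpha$ by $1-(1-\alpha)^k$. For $K=2$ and $\alpha\ge1/2$, two passes give $p\ge3/4$ whatever $\eta$ is, so $\rho>71\%$ and $\rho'>68\%$. Both ratios are always at least $1/(1+K\nu)$. Hence $O(\alpha^{-1}\log(K/\varepsilon))$ passes raise them to $1-\varepsilon$ for every $\alpha>0$.

*Approximate training.* Suppose that $\mathsf{Train}$ attains only a fraction $\gamma$ of the maximum weighted accuracy. Then (1) holds with $\gamma h[t_i]$ in place of $h[t_i]$. The pointwise inequalities (5) and (6) in the Appendix hold for all values in $[0,1]$, so the accuracy guarantees hold with $\gamma\cdot\mathsf{opt}$ in place of $\mathsf{opt}$. By (3), $\mathsf{Balance}$ then makes $O(1/(b\delta^2))$ calls.

## VI. Numerical Comparison

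Table I evaluates the formulas for $K=2$ and one pass of CR with $\alpha=1/2$. The entries are worst-case ratios as $n\to\infty$; we report no experiments.

The baseline trains once on $\mathcal D'$, with the constants in $\mathcal H$. In the limit its accuracy $s$ satisfies $s\ge\mathsf{opt}-\nu$. It also satisfies $s\ge(1-\nu)/2$, because it fits at least half of $\mathcal D'$. This gives the ratio $2p-1$, which instances like Example 1 approach.

| Dirty rate $\eta$ | $p$ | Train once | Single model $\rho'$ | Ensemble $\rho$ |
|---|---|---|---|---|
| 10% | 0.95 | 90.0% | 91.2% | 91.3% |
| 40% | 0.80 | 60.0% | 73.2% | 75.0% |
| 50% | 0.75 | 50.0% | 68.6% | 71.1% |
| 60% | 0.70 | 40.0% | 64.4% | 67.0% |
| 69% | 0.655 | 31.0% | 60.9% | 63.3% |
| 100% | 0.50 | 0% | 50.0% | 50.0% |

TABLE I: Guaranteed fraction of the optimal accuracy

## VII. Related Work

Three lines of work bear on these results.

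*Data cleaning for ML.* ActiveClean [9] interleaves cleaning with gradient descent. CR4ML [1] allows imprecise CR and selects influential attributes and tuples. We take the question and the creator-critic terminology from [1]. Inane et al. [10] show that finding a near-best training subset can require a validation set larger than the training set.

Our setting differs in two ways. (1) We reweight the repaired tuples and do not search for a best subset, so the hardness results of [1], [10] on subset selection are compatible with our bounds. (2) We use no validation data, and we quantify the resulting loss exactly.

*Learning with malicious noise.* Unresolved tuples behave like malicious noise of rate $1-p$. For two classes and $\mathsf{opt}=1$, Kearns and Li [4] proved the error barrier $\nu$ for deterministic predictors. Cesa-Bianchi et al. [3] used randomized prediction and proved the lower bound $\nu/2$. Blanc [2] attained $\nu/2$ for every VC class with a training oracle, and showed that mixtures of models from the class cannot attain it in general. Klivans et al. [5] study efficient robust learning when clean unlabeled data is available.

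From [2] we adopt the scheme of reweighted training followed by nonlinear decoding, and from [3], [4] the use of indistinguishable distributions. We add (1) the exact bounds for $\mathsf{opt}<1$, (2) the multiplicative ratios, and (3) a single-model algorithm that is optimal for all values of $\mathsf{opt}$ at once. In the agnostic-noise results of [2], label noise is itself the corruption. Here $P$ is arbitrary and the sample is corrupted in addition.

*Reweighting.* Up to scaling, $w$ is the derivative of the partially Huberised logarithmic loss of Menon et al. [7]. The quadratic bound in Theorem 2 was suggested by the average fair share property of the Nash product, due to Aziz et al. [8]. The proof of Lemma 1 is the standard Frank–Wolfe argument [6].

## VIII. Conclusion

For i.i.d. data, independent CR failures and a weighted trainer, the fraction of the optimal accuracy that can be guaranteed without clean validation data is exactly $1/\min\{K,1+\Gamma(K\nu)\}$. For single models, the exact guarantee is $\mathsf{opt}^2/(\mathsf{opt}+\nu)$. We leave open the exact ratios for correlated CR failures, and for macro-$F_1$ when all classes are frequent.

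## References

[1] W. Fan, X. Han, H. Khan, W. Ren, Y. Wang, M. Xie, and Z. Xu, "Conflict resolution for improving ML accuracy," full version, https://github.com/HatsuneHan/CR4ML-ICDE26.

[2] G. Blanc, "Robust learning with optimal error," arXiv:2604.02555, 2026.

[3] N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, and H. U. Simon, "Sample-efficient strategies for learning in the presence of noise," *JACM*, 1999.

[4] M. Kearns and M. Li, "Learning in the presence of malicious errors," *SIAM J. Comput.*, 1993.

[5] A. R. Klivans, K. Stavropoulos, S. Tikhonov, and A. Vasilyan, "Efficient robust learning at the information-theoretic limit," arXiv:2609.17655, 2026.

[6] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[7] A. K. Menon, A. S. Rawat, S. J. Reddi, and S. Kumar, "Can gradient clipping mitigate label noise?" in *ICLR*, 2020.

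[8] H. Aziz, A. Bogomolnaia, and H. Moulin, "Fair mixing: The case of dichotomous preferences," in *EC*, 2019.

[9] S. Krishnan, J. Wang, E. Wu, M. J. Franklin, and K. Goldberg, "ActiveClean: Interactive data cleaning for statistical modeling," *PVLDB*, 2016.

[10] A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas, "Towards faithful data selection: Statistical limits and scalable algorithms," arXiv:2610.30442, 2026.

[11] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

### A. Proof of Lemma 1

Inequality (1) follows from the stopping rule and the optimality of $\mathsf{Train}$. To count the rounds, let
$$\Phi(\mu)=\frac1n\sum_i\int_0^{u_\mu(t_i)}w(u)\,du\ \in[0,1].$$
Since $w$ is $(1/b)$-Lipschitz and $|h[t_i]-u_i|\le1$, an update with step $bg\in(0,1]$ increases $\Phi$ by at least
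$$bg\cdot g-\frac{(bg)^2}{2b}=\frac{bg^2}2>\frac{b\delta^2}2.\tag{3}$$

Since $w$ is nonincreasing, $\Phi$ is concave. Hence $G=\sup\Phi-\Phi(\mu)$ is at most $g$. An update therefore takes $G$ to at most $G-bG^2/2$, and increases $1/G$ by at least $b/2$. After $\lceil2/(b\delta)\rceil$ updates we have $G\le\delta$, and by (3) at most $2/(b\delta)$ further updates can occur. The number of calls is the number of updates plus two. □

### B. Proof of Lemma 2

Suppose that $\ell$ labels have $u_y>b$, and let $U$ be their total mass. If $\ell=0$, then $\sum_yf(u_y)=1$. Otherwise the Cauchy–Schwarz inequality gives
$$\sum_yf(u_y)\le\ell(1+b)-\ell^2b/U+1-U.$$
We use two bounds on the right side.

- (i) It is at most $1+\ell(1-\sqrt b)^2$, by the AM–GM inequality.
- (ii) If $\ell^2b\ge1$, it is nondecreasing in $U\in(0,1]$, and so it is at most $\ell-\ell(\ell-1)b$.

*Case $b=\sigma^2$ with $\sigma\ge2/3$.* Here $\ell\le2$, since $b>1/3$. For $\ell=1$, (i) gives $1+a$. For $\ell=2$, (ii) gives $2-2\sigma^2$. This is at most $1+(1-\sigma)^2$ because $3\sigma^2\ge2\sigma$.

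*Case $b=1/(2j)$ with $j\ge2$.* If $\ell^2\ge2j$, then (ii) gives
$$\frac{j+1}2-\frac{(\ell-j)(\ell-j-1)}{2j}\le\frac{j+1}2=1+a.$$
Otherwise $\ell<r$, where $r=\sqrt{2j}\ge2$. Then
$$\ell(1-1/r)^2\le\frac{(r-1)^2}r\le\frac{r^2-2}4=a,$$
where the second inequality is equivalent to $(r-2)(r^2-2r+2)\ge0$. Now apply (i). This proves the first claim.

For the second claim, if at most one label has $f(u_y)>a$, use $f\le1$. If at least two do, the sum is at most $(1+a)-2a$.

The third claim is immediate for $u\le b$. For $u\ge b$ it is the AM–GM inequality $\frac{(1+b)^2}{4b}u+\frac bu\ge1+b$. □

### C. From the Table to the Distribution

Given the true table, tuple $i$ is clean or restored with some probability $p_i\ge p$. For the analysis, keep each such index independently with probability $p/p_i$, and call the resulting set $S$. It contains each index independently with probability exactly $p$. It is independent of the true table, and $t_i=t_i^*$ for $i\in S$.

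For a function $\psi$ of tuples, put
$$\langle\psi\rangle=\frac1{pn}\sum_{i\in S}\psi(t_i),\qquad\hat\nu=\frac{n-|S|}{pn}.$$
Then $\mathbb E\langle h\rangle=\mathsf{acc}(h)$ for every fixed $h$. Also $\mathbb E\hat\nu=\nu$ and $\mathbb E|\hat\nu-\nu|\le(pn)^{-1/2}$.

**Lemma 3:** *Let $\varphi:[0,1]\to[0,1]$ be $L$-Lipschitz, with $L\ge1$. For any mixture $\mu$, which may depend on the data,*
$$\mathbb E\langle\varphi(u_\mu)\rangle\le\mathbb E\,\mathbb E_P\varphi(u_\mu)+O\big(L\sqrt{d/(pn)}\big).$$

**Proof:** We use three standard facts about Rademacher sums.

- The expected one-sided uniform deviation of an i.i.d. sum is at most twice the expected supremum of the Rademacher sum [11, Ch. 26].
- Composition with an $L$-Lipschitz function multiplies that expected supremum by at most $L$, and passing to the convex hull leaves it unchanged [11, Ch. 26].
- For a Boolean class of VC dimension $d$ on $m$ points, it is $O(\sqrt{dm})$ [12, §8.3].

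Conditionally on $S$, the tuples indexed by $S$ are i.i.d. from $P$. Thus
$$\mathbb E\Big[\sup_\mu\sum_{i\in S}\big(\varphi(u_\mu(t_i))-\mathbb E_P\varphi(u_\mu)\big)\,\Big|\,S\Big]=O\big(L\sqrt{d|S|}\big).$$
Divide by $pn$. Then use $\mathbb E\sqrt{|S|}\le\sqrt{pn}$ and $\mathbb E\big||S|/(pn)-1\big|\le(pn)^{-1/2}$. □

**Lemma 4:** *Let $b\ge1/(2K)$, $n\ge CK^2d/(p\varepsilon^2)$ and $\mu=\mathsf{Balance}(b,p\varepsilon/4)$. Then*
$$\mathsf{opt}\le\mathbb E\,\mathbb E_Pf(u_\mu)+b\nu+\varepsilon/2.\tag{4}$$

**Proof:** For $\chi,u\in[0,1]$,
$$\chi-f(u)-w(u)(\chi-u)=(\chi-1)(1-w(u))\le0.\tag{5}$$
Fix $h\in\mathcal H$. For $i\in S$, apply (5) with $\chi=h[t_i]$. For $i\notin S$, use $w_i(h[t_i]-u_i)\ge-b$. Together with (1), these give
$$\sum_{i\in S}\big(h[t_i]-f(u_i)\big)\le\frac{p\varepsilon n}4+b(n-|S|).$$
Divide by $pn$, take expectations, and apply Lemma 3 with $L=1/b\le2K$. Finally take the supremum over $h$. □

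### D. Proofs of Theorems 1(a), 2(b) and 3(a)

*Theorems 1(a) and 2(b).* Let $z=K\nu$. If $z\ge K(K-1)$, then $\rho=\rho'=1/K$ and $\mathsf{Guess}$ suffices.

Otherwise $b\ge1/(2K)$ in both modes. Let $s$ be the expected accuracy of the decoder. By (2) and (4), $As+b\nu\ge\mathsf{opt}-\varepsilon$. Hence
$$\mathbb E(\mathsf{acc})=\frac{As+bz/K}{A+bz}\ge\frac{\mathsf{opt}-\varepsilon}{A+bz}.$$
The denominator is $1+\Gamma(z)$ in ensemble mode. In single-model mode it is
$$\frac1{4b}+\frac12+\frac{b(1+4z)}4=\frac{1+\sqrt{1+4z}}2.$$
Lemma 1 bounds the number of calls.

*Theorem 3(a).* Let $s=F(v)$. If $s=1/K$, use $\mathsf{Guess}$. Otherwise $V(s)=v$ by continuity. Take the pair $(a,b)$ of $z=\nu/m(s)$ and run $\mathsf{Balance}(b,p\varepsilon/4)$.

If $s\le1/2$, then $1+\Gamma(z)=v/s<K$, so $b\ge1/(2K)$. Also $v=(1+a)s+b\nu$. By (2) and (4), $\mathsf{Vote}$ has expected accuracy at least $s-\varepsilon$.

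If $s>1/2$, then $\Gamma(z)=(v-s)/(1-s)\le1$. So $z\le2$, $a\le1/9$ and $b\ge4/9$. Also $v=(1-a)s+a+b\nu$. By (2) and (4), $\mathsf{Trim}$ has expected accuracy at least $s-\varepsilon$. □

### E. Proof of Theorem 2(a)

Fix $h\in\mathcal H$. Put $v=\mathsf{acc}(h)$, $\lambda=v/(v+\nu)$ and $c=\lambda(2-\lambda)$. Then
$$cv-\lambda^2\nu=\frac{v^2}{v+\nu}.$$

**(S1) A bound for each $\mu_k$.** Drop the index $k$, and define
$$\tau=\frac{2b}{1+b},\qquad r=\max\{\sqrt{cb},\,c/2\},\qquad\kappa=2r-c,\qquad\xi=r^2-\kappa.$$
Then $\Delta=\Omega-\nu/(1-\tau)$ and $\xi=(1-r)^2-(1-\lambda)^2$. The AM–GM inequality gives $0\le\kappa\le b$.

The number $r$ lies between $\lambda$ and $\tau$. To see this, note that $cb=\lambda(2-\lambda)\cdot\tau/(2-\tau)$. This is increasing in both $\lambda$ and $\tau$, and it equals $\lambda^2$ when they coincide. So $\sqrt{cb}$ lies between $\lambda$ and $\tau$, and moreover $c/2\le\lambda$.

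Next, for all $u,\chi\in[0,1]$,
$$u\ge\Big(c-\frac{r^2w(u)}b\Big)\chi+\kappa\min\{1,u/b\}.\tag{6}$$
It suffices to check $\chi\in\{0,1\}$.

- If $\chi=0$, use $\kappa\le b$.
- If $\chi=1$ and $u\le b$, use $\kappa\le b$ and $r^2\ge cb$.
- If $\chi=1$ and $u\ge b$, use $u+r^2/u\ge2r=c+\kappa$.

Since $uw(u)=b\min\{1,u/b\}$, inequality (1) gives $\langle h\,w(u_\mu)\rangle/b\le\Omega+1/N$. Also $\langle\min\{1,u_\mu/b\}\rangle\ge\Omega-\hat\nu$. Summing (6) over $S$ and using $r,\kappa\le1$, we get
$$\langle u_\mu\rangle\ge c\langle h\rangle-(\xi\Omega+\kappa\nu)-\frac1N-|\hat\nu-\nu|.$$
Now $\xi\Omega+\kappa\nu=\xi\Delta+\nu(r^2-\tau\kappa)/(1-\tau)$. Because $r$ lies between $\lambda$ and $\tau$,
$$r^2-\tau\kappa=(r-\tau)^2-\tau^2+\tau c\le(\lambda-\tau)^2-\tau^2+\tau c=\lambda^2(1-\tau).$$
Therefore
$$\langle u_{\mu_k}\rangle\ge c\langle h\rangle-\lambda^2\nu-\xi_k\Delta_k-\frac1N-|\hat\nu-\nu|.\tag{7}$$

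**(S2) The selection rule.** We show that the term $\xi\Delta$ contributes at most $2/(pN)$ in each branch of $\mathsf{AlgS}$. Note that $-\nu/(1-\tau)\le\Delta\le1/p$, that $\nu\le1/p$, and that $N\ge6$.

*Branch 1* has $\Delta_1\le0$. If $\lambda\ge\tau$, then $\xi\ge0$ and so $\xi\Delta\le0$. Otherwise $0\le-\xi\le2\tau$, and
$$\xi\Delta\le\frac{2\tau\nu}{1-\tau}=\frac{4\nu}{N^2-1}\le\frac2{pN}.$$

*Branch 2* has $\Delta_{N-1}>0$. If $\lambda\le\tau$, then $\xi\le0$. Otherwise $\xi\le(1-\tau)^2\le1-b\le2/N$.

*Branch 3* averages (7) for $k$ and $k+1$. The quantity $r$ is 1-Lipschitz in $\sqrt b$, so $|\xi_k-\xi_{k+1}|\le2/N$. By the choice of $\theta$,
$$\theta\xi_k\Delta_k+(1-\theta)\xi_{k+1}\Delta_{k+1}=\theta\Delta_k(\xi_k-\xi_{k+1})\le\frac2{pN}.$$

**(S3) Expected accuracy.** In every branch, the final mixture satisfies
$$\langle u_\mu\rangle\ge c\langle h\rangle-\lambda^2\nu-\frac3{pN}-|\hat\nu-\nu|.$$
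Take expectations and apply Lemma 3 to the identity function. Since $3/(pN)\le\varepsilon/2$, we obtain $\mathbb E(\mathsf{acc})\ge v^2/(v+\nu)-\varepsilon$. The algorithm does not depend on $h$, so we may let $v\to\mathsf{opt}$.

By Lemma 1, the number of calls is $\sum_kO(N^5/(pk^4))=O(p^{-6}\varepsilon^{-5})$. □

### F. Proofs of Theorems 1(b), 2(c) and 3(b)

Consider measures $P_\omega$ of equal total mass, indexed by a random $\omega$. The family has *excess at most $z$* if some measure $\Lambda$ dominates every $P_\omega$ and has total mass at most $z$ more than theirs. Its *mean* is $\bar P=\mathbb E_\omega P_\omega$.

**Lemma 5:** *Let a family of probability distributions have excess at most $\nu$. Then there are $(\eta,\alpha)$-instances with true distributions $P_\omega$ for which the law of $(\mathcal D,\mathcal D')$ does not depend on $\omega$.*

**Proof:** Enlarge $\Lambda$ to have mass exactly $1+\nu=1/p$. Treat each index independently, as follows. With probability $p$ set $t_i=t_i^*$. Otherwise draw $t_i$ from $(\Lambda-P_\omega)/\nu$ and declare it unresolved. The law of $t_i$ is then $p\Lambda$.

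Independently, let the entry of $\mathcal D$ be a fixed dummy tuple with probability $\eta\alpha/p\le1$, and let it be $t_i$ otherwise. A tuple that is not unresolved is declared restored if its entry is the dummy, and clean if it is not. The statuses clean, restored and unresolved have probabilities $1-\eta$, $\eta\alpha$ and $\eta(1-\alpha)$. □

On these instances the output of any algorithm is independent of $\omega$. So for some $\omega$, its expected accuracy under $P_\omega$ is at most its expected accuracy under $\bar P$.

**Theorems 1(b) and 3(b).** We prove the following claim.

*For every $\nu>0$ and $s\in[1/K,1)$ there is a family of distributions with excess at most $\nu$, such that every predictor has accuracy at most $s$ under $\bar P$, and every $P_\omega$ has $\mathsf{opt}\ge\min\{1,V(s)\}$.*

Taking $s=F(v)$ gives Theorem 3(b). Taking $s=1/K$ gives Theorem 1(b), because $\min\{1,V(1/K)\}=1/(K\rho)$.

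We build the family from two kinds of unnormalized blocks. The *score* of a predictor is the mass that it classifies correctly.

- *Arc block*, for $\sigma\in[2/3,1]$. The attributes lie on a circle. Label 2 has mass 1, spread uniformly. Label 1 has mass 1, spread uniformly on a uniformly random arc that covers a fraction $\sigma$ of the circle. The total mass is 2 and the excess is $z=1/\sigma-1\in[0,1/2]$. Predicting 1 on the arc and 2 elsewhere scores $2-\sigma=1+\Gamma(z)$.
- *Point block*, for $2\le j\le K$. There is one attribute vector, with mass $j$ on a uniformly random label from $\{1,\dots,j\}$. The excess is $z=j(j-1)$. Predicting that label scores $j=1+\Gamma(z)$.

In the mean of a block, every used label has mass 1, and these masses are spread identically. So every predictor scores at most 1 on the mean.

We may *pad* a block by giving each unused label a fixed mass of at most 1, spread in the same way. Padding can raise the total mass to any value up to $K$. It preserves the excess, the score of the classifier described above, and the bound of 1 on the mean.

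Suppose first that $s\le1/2$. Let $z$ be the largest number in $[0,\nu/s]$ with $1+\Gamma(z)\le1/s$. Then
$$z\le K(K-1),\qquad s\,(1+\Gamma(z))=\min\{1,V(s)\}.$$
The function $\Gamma$ is linear between consecutive members of $1/2,2,6,12,\dots$. Hence a convex combination of at most two blocks, placed on disjoint attributes, has excess $z$ and score $1+\Gamma(z)$. Its mass is 2 if $z\le2$, and $1+\Gamma(z)$ otherwise. In both cases the mass is at most $1/s$. Pad it to mass $1/s\le K$ and multiply by $s$. This gives the required family.

Now suppose that $s>1/2$, and put $m=1-s$. Take the family just constructed for accuracy $1/2$ and excess $\nu/(2m)$, and multiply it by $2m$. Add a new point with a fixed label and mass $1-2m$. The excess is at most $\nu$. Every predictor scores at most $m+(1-2m)=s$ on the mean. Each member has a classifier that scores
$$1-2m+\min\{2m,\ m+m\Gamma(\nu/m)\}=\min\{1,V(s)\}.$$

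These constructions use at most one circle and two isolated points. Place the circle in the first two coordinates of $\mathbb R^4$, and place the points at the third and fourth unit vectors. A linear classifier can separate labels 1 and 2 along any chord and suppress the other labels through its intercepts. It can label the two points freely through the last two coordinates. So all the classifiers used belong to $\mathcal H$, up to sets of measure zero. This proves the claim. □

**Theorem 2(c).** Let $\tau=v/(v+\nu)$. For each label $y$, take a circle of circumference 1 and one isolated point, all with true label $y$. For uniform $\omega\in[0,1)$, let $P_\omega$ put mass $v/K$ uniformly on the arc $[\omega,\omega+\tau)$ of each circle, and mass $(1-v)/K$ on each isolated point. A measure of mass $v/\tau+1-v=1+\nu$ dominates the family.

Let $h_\omega$ be correct on these arcs and predict the cyclically next label everywhere else. The class $\{h_\omega\}$ has finite dimension and $\mathsf{opt}=v$. Each of its members has accuracy $v\tau=v^2/(v+\nu)$ under $\bar P$. Lemma 5 now gives the first statement.

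For the second, add the constant classifiers, each of which has accuracy $1/K$. Take $v=g/K$ with $g=1/\rho'$. Since $1\le g\le(1+\sqrt{1+4K\nu})/2$, we have $g^2\le g+K\nu$, and hence $v\tau\le1/K$. Every model thus has accuracy at most $1/K=\rho'\cdot\mathsf{opt}$ under $\bar P$. □

### G. Proof of Proposition 4

Take $M$ attribute values, with $M$ large, and choose one of them, $\omega$, uniformly. Let $P_\omega$ put mass $q=\nu/(2M)$ on $(\omega,2)$. Let it put mass $q'=(1-q)/(M-1)\ge1/(2M)$ on each $(x,1)$ with $x\ne\omega$. The family is dominated by a measure of mass at most $\nu/2+M/(M-1)\le1+\nu$.

The classifiers that predict 2 at exactly one value form a class with $d=1$. For each $\omega$, one of them has macro-$F_1$ equal to 1.

Suppose that a predictor outputs 2 at $x$ with probability $\pi_x$, and let $\Pi=\sum_x\pi_x$. If $\Pi=0$, its $F_1$ score on class 2 is zero. Otherwise that score is
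$$\frac{2q\pi_\omega}{q+q\pi_\omega+q'(\Pi-\pi_\omega)}\le\frac{2q\pi_\omega}{\min\{q,q'\}\,\Pi}\le2\max\{1,\nu\}\,\frac{\pi_\omega}\Pi .$$
By Lemma 5 the predictor is independent of $\omega$. Its macro-$F_1$, averaged over $\omega$, is therefore at most $1/2+\max\{1,\nu\}/M$. This is at most $1/2+\varepsilon$ for large $M$. □
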